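# Discrete total variation under the multinomial: a Berry–Esseen–Cramér theorem uniform in the number of bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d=\sum_{i<n}|X_{i+1}-X_i|$ be the discrete total variation of a uniform multinomial histogram with $N$ observations in $n$ bins. Let $H_n$ be the same statistic of $n$ independent standard normal variables. We prove that, once each is standardized by its own mean and variance, their Kolmogorov distance has the exact order $N^{-1/2}$ for all $2\le n\le N$. Their upper tails at $x$ have ratio $1+O((1+x^3)/\sqrt N)$ for $0\le x\le N^{1/6}$. The constants are absolute, and no continuous law achieves a better Kolmogorov rate. The upper bounds hold for all non-degenerate sums of local seminorms of the residuals, under nulls with comparable bin probabilities and under local alternatives. This class includes total variation on graphs of bounded degree and the $\ell_1$ error of the histogram.

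## 1. Introduction

The discrete total variation of a uniform histogram is close to a sum of folded normal variables when the bins are few, and close to a normal variable when they are many. We show that one approximation serves for every $n\le N$, with an error that does not involve $n$. It keeps the shape of the Gaussian statistic

$$H_n=\sum_{i=1}^{n-1}|\xi_{i+1}-\xi_i|,\qquad \xi_i\ \text{i.i.d. }N(0,1),$$

and takes its mean and variance from $d$.

Banić and Elezović introduced $d$ as an outlier score [1] and made it the statistic of the comb test [2]. They computed its mean and variance in a five-part series [3]. Part 2, our starting point, treats the variance for fixed $n$ and leaves the joint growth of $n$ and $N$ open. In [4] they prove the fixed-$n$ limit theorem and test numerically a calibration that combines the exact first two moments with the limiting skewness and kurtosis. The idea of pairing exact moments with the limiting shape is therefore theirs. We prove an optimal error bound for it, using the whole limiting shape.

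The statistic $H_n$ goes back to Hoel [10] and Kamat [12]. The multivariate Berry–Esseen theorem compares $d$ with $\sqrt{N/n}\,H_n$. It gives an error $O(n^{7/4}/\sqrt N)$ in Bentkus's form [7], and $O(n^{3/2}/\sqrt N)$ in the recent dimension-free form of Ling [14].

For $n\to\infty$ there is a large literature on normal approximation. It covers separable multinomial statistics [11, 15, 18] and $L_1$ errors of density estimators [6], with rates and moderate deviations in [20]. For $d$, the normal law ignores a skewness of order $n^{-1/2}$ [4]. At $n=N^{1/4}$, both $n^{3/2}/\sqrt N$ and $n^{-1/2}$ equal $N^{-1/8}$. Comparison with a Gaussian counterpart across dimensions is classical for polynomials [19], but the absolute value has a kink that interacts with the lattice.

The reason for uniformity is simple. Replacing a count by a normal variable changes an edge by $O(1)$, while the edge has size $\ell=\sqrt{N/n}$. One therefore expects the $r$th cumulant to change by $O(n\ell^{r-1})$. Standardization removes the cases $r=1,2$. For $r=3$ the change is $O(N)$, against a variance of order $N$, and $n$ has disappeared. The difficulty is to turn this into a bound for tails, without logarithmic losses, for every rate of growth of $n$.

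**Main results.**

**Theorem 1.1 (The null law of $d$).** *Let $U$ and $U_n$ be $d$ and $H_n$, each standardized by its own mean and variance. There are absolute constants $c,C>0$ such that for all $2\le n\le N$,*

$$\frac c{\sqrt N}\le\sup_x|\Pr(U>x)-\Pr(U_n>x)|\le\frac C{\sqrt N},$$

$$\Big|\frac{\Pr(U>x)}{\Pr(U_n>x)}-1\Big|\le C\,\frac{1+x^3}{\sqrt N}\qquad(0\le x\le N^{1/6}).$$

For the general statement, let $X\sim\mathrm{Mult}(N;\mathbf p)$ and let $\mathbf r$ be a reference law. Put $W=X-N\mathbf p$ and $b=N(\mathbf p-\mathbf r)$. Let $G$ be the centered Gaussian vector with the covariance of $W$. We compare

$$T=F(X-N\mathbf r)=F(W+b)\qquad\text{with}\qquad T_*=F(G+b)$$

under three assumptions involving one integer $K\ge1$.

* **(A1)** $2\le n\le N$, $\ K^{-1}\le np_i,\,nr_i\le K$ for all $i$, and $N\sum_i(p_i-r_i)^2\le K$.
* **(A2)** $F=\sum_\tau f_\tau$, where $f_\tau$ is a seminorm with $f_\tau(w)\le\sum_{i\in S_\tau}|w_i|$. Here $1\le|S_\tau|\le K$, and each bin lies in at most $K$ of the sets $S_\tau$.
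* **(A3)** $\mathrm EF(G)\ge K^{-1}\sqrt{nN}$.

**Theorem 1.2 (Local statistics).** *Let $m,\sigma$ be the mean and standard deviation of $T$, and $m_*,\sigma_*$ those of $T_*$. Under (A1)–(A3), with $C$ depending only on $K$,*

$$\sup_x|\Pr(T>m+\sigma x)-\Pr(T_*>m_*+\sigma_*x)|\le\frac C{\sqrt N},\tag{1.1}$$

$$\Big|\frac{\Pr(T>m+\sigma x)}{\Pr(T_*>m_*+\sigma_*x)}-1\Big|\le C\,\frac{1+x^3}{\sqrt N}\qquad(0\le x\le N^{1/6}).\tag{1.2}$$

We have $\mathrm{Var}(G_i-G_j)\ge2N\min(p_i,p_j)$ and $\mathrm{Var}\,G_i=Np_i(1-p_i)$. So the assumptions cover:

* the centered statistic $d_{\mathbf r}$ and the cyclic statistic $d^c$ of [3];
* total variation on any graph of bounded degree without isolated vertices, including multidimensional histograms;
* the $\ell_1$ distance $\sum_i|X_i-Nr_i|$.

The last condition in (A1) admits all alternatives whose chi-square noncentrality is $O(n)$.

The following symbols recur.

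| symbol | definition | role |
|---|---|---|
| $\ell$ | $\sqrt{N/n}\ge1$ | fluctuation scale of one bin |
| $\lambda_i$ | $Np_i\asymp\ell^2$ | expected count |
| $Q(y)$ | $\Pr(T_*>y)$ | Gaussian tail |
| $g(w)$ | $(F(w+b)-F(b))/\ell$ | rescaled statistic |
| $M(z),\ M_*(z)$ | $\mathrm Ee^{zg(W)},\ \mathrm Ee^{zg(G)}$ | generating functions |

## 2. Preliminaries: local statistics and their Gaussian model

Constants $c,C>0$ depend only on $K$ and on parameters already fixed. The constant $n_0$ will be enlarged finitely many times.

Put $\|w\|^2=\sum_iw_i^2/\lambda_i$, with inner product $\langle\cdot,\cdot\rangle$. Then $G$ is standard Gaussian on the Euclidean space $\mathcal H=\{w:\sum_iw_i=0\}$, and

$$F(w)\le K\|w\|_1\le K\sqrt N\,\|w\|,\qquad \|b\|^2\le Cn.$$

We write $g=\sum_\tau g_\tau$ with $g_\tau(w)=(f_\tau(w+b)-f_\tau(b))/\ell$. Thus $|g_\tau(w)|\le\sum_{i\in S_\tau}|w_i|/\ell$.

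### 2.1 Separated bins

Let $\mathcal N_j$ be the union of the sets $S_\tau$ containing $j$. Let $f^{(j)}$ and $g^{(j)}$ be the sums of the corresponding terms, and let $e_j$ be the $j$th coordinate vector.

**Lemma 2.1 (Separated bins).** *For $n\ge n_0$ there is a set $B$ of at least $cn$ bins such that the sets $\mathcal N_j$, $j\in B$, are disjoint, $F(e_j)\ge c$, and $|b_i|\le C\ell$ for all $i\in\mathcal N_j$.*

*Proof.* By (A3), $n\ell/K\le\sum_iF(e_i)\,\mathrm E|G_i|\le\sqrt K\,\ell\sum_iF(e_i)$. Since $F(e_i)\le K$, a positive proportion of the bins have $F(e_i)\ge c$. Since $\sum b_i^2\le Kn\ell^2$, an arbitrarily small proportion have $|b_i|>C\ell$ when $C$ is large. Each bin lies in at most $K^2$ neighborhoods, and each neighborhood meets at most $K^4$ others. Choose $B$ greedily. ∎

### 2.2 The Gaussian statistic

**Lemma 2.2 (Regularity of $T_*$).** *We have $m_*\asymp\sqrt{nN}$ and $\sigma_*\asymp\sqrt N$, and $T_*$ has a density bounded by $Cn/\sqrt N$. If $y\ge m_*/2$ and $\rho=y/\sqrt N$, then $\rho\ge c\sqrt n$ and*

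$$Q(y)\ge e^{-C\rho^2},\qquad \mathrm E[\|G\|^4\mid T_*>y]\le C\rho^4,\qquad -Q'(y)\le\frac{C\rho}{\sqrt N}\,Q(y).\tag{2.1}$$

*Proof.* Convexity and symmetry give $\mathrm EF(G)\le m_*\le\mathrm EF(G)+F(b)$, whence $m_*\asymp\sqrt{nN}$.

Put $Z=G+b$ and $\Xi=\langle G,Z\rangle-(n-1)$. Differentiating the identity $Q(y/t)=\Pr(F(tZ)>y)$ at $t=1$, under the integral against the density of $tZ$, gives

$$-yQ'(y)=\mathrm E[\Xi;\,T_*>y]=-\mathrm E[\Xi;\,T_*\le y].\tag{2.2}$$

Integration over $y>0$ yields $m_*=\mathrm{Cov}(\Xi,T_*)$. As $\mathrm{Var}\,\Xi=2(n-1)+\|b\|^2\le Cn$, we get $\sigma_*^2\ge cN$.

Let $\Lambda\le K\sqrt N$ be the maximum of $F$ on the unit sphere of $\mathcal H$, attained at $u$. The Poincaré inequality gives $\sigma_*\le\Lambda$, so $\Lambda\asymp\sigma_*\asymp\sqrt N$.

The supporting functional at $u$ gives $F\ge\Lambda|\langle u,\cdot\rangle|$ on $\mathcal H$. This proves the first bound in (2.1), and also $\Pr(T_*\le y)\le y/\Lambda$. Since $-\Xi\le n+\|b\|^2/4$, the density bound follows from (2.2).

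Finally, $\Pr(\|G\|>\sqrt n+v)\le e^{-v^2/2}$ and the first bound in (2.1) imply the second. The third then follows from (2.2). ∎

### 2.3 Poissonization and smoothing

Let $\mu_i$ be the centered Poisson law of variance $\lambda_i$. Let $\nu_i=N(0,\lambda_i)$, with density $\phi_i$. Stirling's formula gives, at support points with $|y|\le\lambda_i/2$,

$$\log\frac{\mu_i(y)}{\phi_i(y)}=q_i(y)+O\Big(\frac{1+y^4/\ell^4}{\ell^2}\Big),\qquad q_i(y)=\frac{y^3}{6\lambda_i^2}-\frac y{2\lambda_i}.\tag{2.3}$$

For independent $Y_1,\dots,Y_n$ consider

$$\mathrm E\exp\Big\{zg(Y)+\frac{is}\ell\sum_jY_j\Big\}.\tag{2.4}$$

Call it $\Psi(z,s)$ when $Y_j\sim\mu_j$ for all $j$, and set $\Psi=0$ for $|s|>\pi\ell$. Call it $\Psi_*(z,s)$ when $Y_j\sim\nu_j$ for all $j$. Let $\Psi_q$ be the Gaussian version with the extra factor $q(Y)=\sum_jq_j(Y_j)$.

Conditioning on $\sum Y_j=0$ by Fourier inversion, as in Bartlett [5], gives

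$$M(z)=\frac{\int\Psi(z,s)\,ds}{\int\Psi(0,s)\,ds},\qquad M_*(z)=\frac{\int\Psi_*(z,s)\,ds}{\int\Psi_*(0,s)\,ds}.\tag{2.5}$$

The denominators are $\sqrt{2\pi/n}\,(1+O(1/N))$ and $\sqrt{2\pi/n}$. Likewise $M_q(z):=\mathrm E[q(G)e^{zg(G)}]=\sqrt{n/2\pi}\int\Psi_q\,ds$. The integrability needed in the Gaussian case is proved in §3.

We use a Tusnády-type coupling. For a Poisson variable $\Pi$ of mean $\lambda$, the Poisson limit of the Zubkov–Serov inequalities [21] reads

$$\Pr(\Pi\le k-1)\le\Phi(\zeta(k))\le\Pr(\Pi\le k)\qquad(k\ge1),$$

where $\zeta(k)=\mathrm{sgn}(k-\lambda)\sqrt{2(k\log(k/\lambda)-k+\lambda)}$. For real $k\ge0$ one has $|k-\lambda-\sqrt\lambda\,\zeta(k)|\le\zeta(k)^2/2$. Hence the quantile coupling of $Y_i\sim\mu_i$ with $Y_i'=\sqrt{\lambda_i}\,\xi_i$ satisfies

$$|Y_i-Y_i'|\le1+\xi_i^2/2.\tag{2.6}$$

We also use Esseen's smoothing and concentration inequalities [17, Theorem 5.1 and Lemma 1.16], in the following combined form. If two laws have characteristic functions $\varphi,\varphi_*$, then for every $R>0$ their Kolmogorov distance is at most

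$$C\int_{-R}^R\frac{|\varphi(u)-\varphi_*(u)|}{|u|}\,du+\frac CR\int_{-R}^R|\varphi_*(u)|\,du.\tag{2.7}$$

### Plan of the proof

1. Section 3 compares $M$ and $M_*$ at high frequencies, where the lattice is visible.
2. Section 4 compares their logarithms on a fixed disc, and hence all cumulants.
3. Section 5 combines these estimates to treat $x\le\epsilon\sqrt n$.
4. Section 6 proves a bound of order $(\sqrt n+x)^3/\sqrt N$ by a change of variables. This suffices when $x\ge\epsilon\sqrt n$ or $n$ is bounded.
5. Section 7 assembles the two ranges.

## 3. The high-frequency contribution

Throughout this section $n\ge n_0$ and $z=a+it$ with $|a|\le1$.

### 3.1 Decay produced by separated bins

Allow each $Y_i$ to have either law, $\mu_i$ or $\nu_i$. The variable $s$ ranges over $[-\pi\ell,\pi\ell]$, or over $\mathbb R$ if all the laws are Gaussian. For $j\in B$ put

$$\psi_j(z,s)=\mathrm E_j\exp\{zg^{(j)}(Y)+isY_j/\ell\},$$

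where $\mathrm E_j$ integrates over $Y_j$ only. The $\psi_j$ are independent, since they depend on disjoint sets of coordinates.

Let $B'\subset B$. Integrate out the $Y_j$ with $j\in B'$, and apply Cauchy–Schwarz to what remains. Since $\mathrm Ee^{2K|aY_i|/\ell}\le e^{C|a|}$, the modulus of (2.4) is at most

$$D(z,s)=e^{C|a|n}\prod_{j\in B'}\|\psi_j(z,s)\|_{L^2}.\tag{3.1}$$

We call $D$ a *decay product* if $B'$ omits at most two bins of $B$.

**Lemma 3.1 (Decay products).** *Every decay product has the following properties.*

*(a) There is $c_1>0$ such that, for all small $\delta$ and $|z|\le\delta^3$,*
$$\int_{|s|\ge\delta}D\,ds\le Ce^{-c_1\delta^2n}.$$

*(b) For each $\eta>0$ there are $a_0,t_1,c>0$ such that, for $|a|\le a_0$ and $\eta\le|t|\le t_1\ell$,*
$$\int D\,ds\le Ce^{-cn}.$$

*Proof.* Both $\mu_j$ and $\phi_j$ are bounded by $C/\ell$. Parseval's identity therefore gives $\int\|\psi_j\|_{L^2}^2\,ds\le C$. We use this for two factors of $D$ and bound the others uniformly in $s$.

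For (a), $\|\psi_j\|_{L^2}\le e^{-cs^2}+C|z|\le1-c\delta^2+C\delta^3$, which suffices.

For (b), changing $z$ from $it$ to $a+it$ changes $\psi_j$ by at most $C|a|$ in $L^2$. So it is enough to prove $\|\psi_j(it,s)\|_{L^2}\le1-c$. By taking $t_1$ small we may assume that $\ell$ is large and $Kt_1\le1/2$.

With probability at least $c$, all other coordinates in $\mathcal N_j$ are $O(\ell)$. On this event, $h(y)=f^{(j)}(Y+b)|_{Y_j=y}$ is convex and $K$-Lipschitz, and $|h(y)-F(e_j)|y||\le C\ell$. Its slope is thus at least $c$ for $y\ge C\ell$ and at most $-c$ for $y\le-C\ell$.

Put $\omega=(|t|+|s|)/\ell\ge\eta/\ell$. On one of these two half-lines the phase $\vartheta(y)=(th(y)+sy)/\ell$ is monotone, with

$$c\,\omega\le|\vartheta'|\le(K|t|+|s|)/\ell.$$

Let $\Delta_0=\min(\ell,1/(K\omega))$. Take $\Delta=\Delta_0$ if $Y_j$ is Gaussian, and $\Delta=\max(1,\lfloor\Delta_0\rfloor)$ if it is Poisson. Then $c\le|\vartheta(y+\Delta)-\vartheta(y)|\le4$ whenever both points lie on that half-line.

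The half-line contains an interval of length $3\ell$ on which the mass function, or density, of $Y_j$ is at least $c/\ell$. Average the expression for $\psi_j$ with its translate by $\Delta$. Cancellation on this interval gives $|\psi_j|\le1-c$ on our event. Off the event, $|\psi_j|\le1$. ∎

### 3.2 Replacing one bin

Assume now $|t|\le\ell/(2K)$, and put $\varepsilon=(1+|t|)\ell^{-2}\le C/\ell$. The next lemma bounds the effect of a kink on a lattice sum. This effect also produces the lattice-corner constant in Part 2 of [3].

**Lemma 3.2 (One bin).** *Let $h$ be convex with $h(0)=0$ and $|h'|\le K/\ell$, and put $E(y)=\exp\{zh(y)+isy/\ell\}$. Then*

$$\Big|\int E\,d(\mu_i-\nu_i-q_i\nu_i)\Big|\le C\varepsilon\qquad(|s|\le\pi\ell),$$

$$\Big|\int E\,d\nu_i\Big|+\Big|\int Eq_i\,d\nu_i\Big|\le C\varepsilon\qquad(|s|>\pi\ell).$$

*Proof.* By approximation we may take $h$ smooth. Let $\varrho$ be $\phi_i$ or $q_i\phi_i$, and let $\vartheta(y)=zh(y)+i\kappa y$ with $|\kappa|\ge\pi$. Then

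$$|\vartheta'|\ge|\kappa|/2,\qquad\int|\vartheta''|\le2K|z|/\ell,\qquad|e^{\vartheta(y)}|\le e^{K|y|/\ell}.$$

Two integrations by parts give

$$\Big|\int e^\vartheta\varrho\Big|\le\frac C{\kappa^2}\Big[\frac{|z|}\ell\sup_ye^{K|y|/\ell}(|\varrho|+|\varrho'|)+\int e^{K|y|/\ell}|\varrho''|\Big]\le\frac{C\varepsilon}{\kappa^2}.\tag{3.2}$$

This proves the second assertion.

For the first, use (2.3) on $|y|\le\ell^{7/6}$ and exponential moments outside this range. They give

$$\sum_{y\in\mathbb Z-\lambda_i}e^{K|y|/\ell}\,\big|\mu_i(y)-(1+q_i(y))\phi_i(y)\big|\le C\ell^{-2}.$$

Apply Poisson summation to $\sum_yE(y)(1+q_i(y))\phi_i(y)$. The zero frequency is the required integral. The others have $\kappa=s/\ell-2\pi k$ with $k\ne0$, and by (3.2) they sum to $O(\varepsilon)$. ∎

**Lemma 3.3 (All bins).** *The quantity*

$$|\Psi|+|\Psi_*|+\ell|\Psi_q|+\varepsilon^{-1}|\Psi-\Psi_*-\Psi_q|$$

*is at most $C$ times a sum of $O(n^2)$ decay products.*

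*Proof.* Let $|s|\le\pi\ell$, and telescope:

$$\bigotimes_j\mu_j-\bigotimes_j\nu_j=\sum_k\nu_{<k}\otimes(\mu_k-\nu_k)\otimes\mu_{>k}.$$

Split $\mu_k-\nu_k$ into $q_k\nu_k$ and a remainder. For the remainder, integrate over $Y_k$ by Lemma 3.2. Then argue as for (3.1), removing from $B$ the bin $j$, if any, with $k\in\mathcal N_j$. The contribution is at most $C\varepsilon D$.

In the term containing $q_k\nu_k$, telescope again to replace $\mu_{>k}$ by $\nu_{>k}$. The resulting purely Gaussian terms sum to $\Psi_q$, and each is at most $C\ell^{-1}D$.

Every other term contains $q_k\nu_k$ and one factor $\mu_{k'}-\nu_{k'}$. Integration over $Y_{k'}$ gives $O(1/\ell)$ by Lemma 3.2. Integration of $|q_k|$ over $Y_k$ gives another $O(1/\ell)$. At most two bins are removed from $B$, so the term is at most $C\ell^{-2}D$.

For $|s|>\pi\ell$ we have $\Psi=0$. Apply the second part of Lemma 3.2, at bin $1$ for $\Psi_*$ and at bin $k$ for the $k$th term of $\Psi_q$. ∎

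### 3.3 The high-frequency estimate

The factor $e^{-cn}$ is not enough when $n$ grows slowly. Homogeneity supplies the missing decay in $t$.

**Proposition 3.4 (High frequencies).** *For each $\eta>0$ there are $a_0,t_1,c,C>0$ such that, for $|a|\le a_0$ and $\eta\le|t|\le t_1\ell$,*

$$|M_*(z)|+|M_*'(z)|\le\frac{Ce^{-cn}}{t^2},\qquad|M(z)-M_*(z)|\le Ce^{-cn}\Big(\frac{|t|}{\ell^2}+\frac1{\ell t^2}\Big).$$

*Proof.* By (2.5) and Lemmas 3.1(b) and 3.3,

$$|M_*|+\ell|M_q|+\varepsilon^{-1}|M-M_*-M_q|\le Ce^{-cn}.\tag{3.3}$$

*Step 1 (a negative moment).* Put $Z=G+b$ and $V=F(Z)/\ell$. Take nine disjoint pairs of bins in $B$. Condition on the pair sums and on all other coordinates of $G$. The first coordinates of the pairs are then independent normal variables with variances of order $\ell^2$.

The inequality $f^{(j)}(Z)\le v\ell$ confines $Z_j$ to an interval of length $2v\ell/F(e_j)$. Hence $\Pr(V\le v)\le Cv^9$, and $\mathrm EV^{-8}\le C$.

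*Step 2 (integration along rays).* Let $P$ be $1$ or $\ell q(G)$. Write $\mathrm E[Pe^{zV}]$ in polar coordinates for $Z$. On each ray $V$ is linear in the radius. Integrate by parts four times in the radius; there are no boundary terms when $n\ge6$. We obtain

$$|\mathrm E[Pe^{zV}]|\le C|z|^{-4}\,\mathrm E\big[(n+\|G\|)^CV^{-4}e^{aV}\big]\le Cn^Ce^{C|a|n}t^{-4},$$

by Hölder's inequality and Gaussian concentration. Since $g(G)=V-F(b)/\ell$ and $F(b)/\ell\le Cn$, a bound of the same form holds for $|M_*|+\ell|M_q|$.

Take its geometric mean with (3.3), and decrease $a_0$. This gives $|M_*|+\ell|M_q|\le Ce^{-cn}t^{-2}$. The bound on $M-M_*$ follows from (3.3). The bound on $M_*'$ follows from Cauchy's estimate, after running the argument with $\eta/2$ and decreasing $a_0,t_1$. ∎

## 4. The low-frequency contribution

### 4.1 Comparison of all cumulants

**Proposition 4.1 (Cumulants).** *There is $\eta_0>0$ such that, for $n\ge n_0$, the functions $M$ and $M_*$ have no zeros in $|z|\le\eta_0$, and there*

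$$|\log M|+|\log M_*|\le Cn,\qquad|\log M-\log M_*|\le Cn/\ell.$$

*Consequently $|\kappa_r(T)-\kappa_r(T_*)|\le C^r\,r!\,n\ell^{r-1}$ for all $r\ge1$. In particular,*

$$|m-m_*|\le Cn,\qquad|\sigma-\sigma_*|\le C\sqrt n.\tag{4.1}$$

*Proof.* *Step 1 (complex interpolation).* Couple $Y$ and $Y'$ as in (2.6). For complex $z,\zeta,\theta$, consider the expectation of the exponential of

$$z\sum_\tau\big[g_\tau(Y')+\theta(g_\tau(Y)-g_\tau(Y'))\big]+\frac\zeta\ell\sum_i\big[Y_i'+\theta(Y_i-Y_i')\big].$$

Let $|z|,|\zeta|\le\epsilon_0$ and $|\theta|\le2\ell$. Each summand is bounded by $C\epsilon_0\sum(1+\xi_i^2)$, the sum running over its at most $K$ bins. Each $\xi_i$ occurs in at most $K+1$ summands.

Write the exponential of each summand as $1+u$. For small $\epsilon_0$ we have $\|u\|_{L^{K+1}}\le C\epsilon_0$. Expand the product and group its factors into sets connected through shared bins. The expectation becomes a polymer partition function. By Finner's generalized Hölder inequality [9], a connected set $\gamma$ has weight $|w(\gamma)|\le(C\epsilon_0)^{|\gamma|}$.

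The overlap graph has bounded degree. So, for small $\epsilon_0$,

$$\sum_{\gamma'\text{ sharing a bin with }\gamma}|w(\gamma')|e^{|\gamma'|}\le|\gamma|.$$

This is the Kotecký–Preiss condition [13]. Under it, the cluster series for the logarithm converges absolutely and uniformly, with sum bounded by a constant times the number of summands. Our expectation therefore equals $e^{A(z,\zeta,\theta)}$, with $A$ analytic and $|A|\le Cn$.

*Step 2 (the saddle point).* We have

$$A(0,\zeta,0)=n\zeta^2/2,\qquad A(0,\zeta,1)=N(e^{\zeta/\ell}-1-\zeta/\ell).$$

Let $\delta$ be small and $|z|\le\delta^3$. Suppose that either $|\theta|\le\delta^3\ell$ or $\theta=1$. Schwarz's lemma gives

$$|A-n\zeta^2/2|\le C\delta^3n\qquad(|\zeta|\le2\delta).$$

By Cauchy's estimates and Rouché's theorem, $\partial_\zeta A$ has a zero $\zeta_0=O(\delta^2)$. Moreover $\partial_\zeta^2A=n(1+O(\delta))$ on $|\zeta|\le3\delta/2$.

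In the integral $I(z,\theta)=\int_{-\delta}^\delta e^{A(z,is,\theta)}\,ds$, translate the contour by $\zeta_0$. On the connecting segments $\mathrm{Re}\,A\le-n\delta^2/3$. Hence

$$I=e^{A(z,\zeta_0,\theta)}\sqrt{2\pi/n}\,(1+O(\delta))+O(e^{-n\delta^2/4}),\qquad|A(z,\zeta_0,\theta)|\le C\delta^3n.$$

For $n\ge n_0(\delta)$ this gives $n^{-1/2}e^{-C\delta^3n}\le|I|\le e^{C\delta^3n}$.

*Step 3 (conditioning on the total).* Let $J(z)$ and $J_*(z)$ be the integrals of $\Psi$ and $\Psi_*$ over $|s|\ge\delta$. Lemmas 3.1(a) and 3.3 give

$$|J|+|J_*|+\ell|J-J_*|\le Cn^2e^{-c_1\delta^2n}.$$

Fix $\delta$ so small, and then $n_0$ so large, that the right side is at most $|I|/4$.

The numerators in (2.5) are $I(z,1)+J(z)$ and $I(z,0)+J_*(z)$. They have no zeros, and their moduli lie between $e^{-Cn}$ and $e^{Cn}$. The Borel–Carathéodory inequality proves the first bound with $\eta_0=\delta^3/2$. If $\delta^3\ell<4$, the second bound follows from the first.

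Otherwise put $\Theta(z,\theta)=\log(I(z,\theta)+J_*(z))$. Borel–Carathéodory, applied on complex lines through the origin, gives $|\Theta|\le Cn$ for $|z|\le\eta_0$, $|\theta|\le\eta_0\ell$. By Schwarz's lemma, $|\Theta(z,1)-\Theta(z,0)|\le Cn/\ell$. Replacing $J_*$ by $J$ changes $\Theta(z,1)$ by $O(1/\ell)$. This proves the second bound.

Cauchy's estimates give the cumulant bound. Together with $\sigma_*\asymp\sqrt N$ it gives (4.1). ∎

### 4.2 Non-degeneracy of the variance

**Lemma 4.2.** *For $n\ge n_0$ we have $\sigma\asymp\sqrt N$.*

*Proof.* By (4.1), only the lower bound needs proof, and only when $\ell$ is at most a constant $\ell_0$. Write $\nabla_if(w)=f(w+e_i)-f(w)$. Convexity gives $\nabla_i^2f_\tau\ge0$.

Let $f\ne0$ be a seminorm on $\mathbb R^k$ and let $u\in(0,\infty)^k$. We claim that $\nabla_i^2f(x-u)>0$ for some $i$ and some $x\in\mathbb Z_+^k$.

Otherwise $x\mapsto f(x-u)$ is affine in each variable and has linear growth. It therefore equals $c_0+v\cdot x$ on $\mathbb Z_+^k$. By homogeneity, $f(w)=v\cdot w$ on the positive orthant. Large $x$ gives $c_0=-f(u)$, while $x=0$ gives $c_0=f(u)$. Thus $v\cdot u=0$. As $v_i=f(e_i)\ge0$, we get $v=0$ and $f=0$, a contradiction.

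Consider seminorms with $k\le K$ and $c\le\max_if(e_i)\le1$, and vectors $u\in[K^{-1},K\ell_0^2]^k$. By compactness, the claim holds for these with bounded $x$ and a uniform positive lower bound.

Let $X'\sim\mathrm{Mult}(N-2;\mathbf p)$. For large $n$, it takes any prescribed bounded value on $S_\tau$ with probability at least $c$. Lemma 2.1 now gives

$$\sum_i\mathrm E\nabla_i^2F(X'-N\mathbf r)\ge cn.$$

Regard $T$ as a symmetric function of the $N$ observations. The second-order kernel in its Hoeffding decomposition satisfies

$$k_2(i,i)=\mathrm E(\nabla_i-\nabla_I)(\nabla_i-\nabla_{I'})F(X'-N\mathbf r)=\mathrm E\nabla_i^2F(X'-N\mathbf r)+O(1/n).$$

Here $I,I'$ are independent with law $\mathbf p$, and the error term follows from (A2). Therefore

$$\sigma^2\ge\binom N2\sum_ip_i^2\,k_2(i,i)^2\ge cn\ge c'N.\qquad∎$$

## 5. The central zone

**Proposition 5.1 (Central zone).** *There is $\epsilon>0$ such that, for $n\ge n_0$, inequality (1.1) holds, and (1.2) holds for $0\le x\le\min(\epsilon\sqrt n,N^{1/6})$.*

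*Proof.* Let $U,U_*$ be the standardizations of $T,T_*$. Put $L(w)=\mathrm Ee^{wU}$ and $k=\log L$, and define $L_*,k_*$ likewise. With $v=\sigma/\ell$ and $\bar g=\mathrm Eg(W)$,

$$L(w)=M(w/v)\,e^{-w\bar g/v}.$$

The same holds with stars. By §4,

$$v\asymp v_*\asymp\sqrt n,\qquad|v/v_*-1|\le C/\ell,\qquad|\bar g|+|\bar g_*|\le Cn,\qquad|\bar g-\bar g_*|\le Cn/\ell.$$

*Step 1 (low frequencies).* Subtract from $\log M$ and $\log M_*$ their Taylor polynomials of degree two. By Proposition 4.1, the remainders are $O(n|z|^3)$ and differ by $O(n|z|^3/\ell)$. Rescale, using $\ell\sqrt n=\sqrt N$. We find $c_2>0$ such that, on $|w|\le2c_2\sqrt n$,

$$|k-k_*|\le\frac{C|w|^3}{\sqrt N},\qquad|k'-k_*'|\le\frac{C|w|^2}{\sqrt N},\qquad|k_*'''|\le\frac C{\sqrt n},\tag{5.1}$$

and both $k''$ and $k_*''$ are within $1/2$ of $1$.

Let $0\le\beta\le2\min(\epsilon\sqrt n,N^{1/6})$, with $\epsilon\le c_2/2$. Tilt $U$ and $U_*$ exponentially with parameter $\beta$. The tilted variables $U^\beta,U_*^\beta$ have characteristic functions

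$$\varphi(u)=L(\beta+iu)/L(\beta),\qquad\varphi_*(u)=L_*(\beta+iu)/L_*(\beta).$$

For $|u|\le c_2\sqrt n$ both have modulus at most $e^{-u^2/4}$. By (5.1),

$$|\varphi(u)-\varphi_*(u)|\le CN^{-1/2}|u|(\beta^2+u^2)e^{-u^2/4}.\tag{5.2}$$

*Step 2 (high frequencies).* Let $w=\beta+iu$ with $c_2\sqrt n\le|u|\le c_3\sqrt N$. This range may be empty. If $c_3$ and $\epsilon$ are small, Proposition 3.4 applies on the segment from $z=w/v$ to $z_*=w/v_*$. Also

$$|z-z_*|\le C|u|/\ell,\qquad|e^{-z\bar g}-e^{-z_*\bar g_*}|\le Cne^{C\epsilon n}|u|/\ell.$$

Powers of $n$ and the factor $e^{C\epsilon n}$ are absorbed by $e^{-cn}$ when $\epsilon$ is small. Hence

$$|L_*(w)|\le\frac{Ce^{-cn}}{u^2},\qquad|L(w)-L_*(w)|\le Ce^{-cn}\Big(\frac{|u|}N+\frac1{|u|\sqrt N}\Big).$$

Moreover $L(\beta),L_*(\beta)\ge1$, and their ratio is $1+O(n^{3/2}/\sqrt N)$.

Apply (2.7) with $R=c_3\sqrt N$. The present range contributes $O(N^{-1/2})$ to the first integral, and $\int_{-R}^R|\varphi_*|\le C$. Together with (5.2), this gives

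$$\sup_y|\Pr(U^\beta>y)-\Pr(U_*^\beta>y)|\le C(1+\beta^2)/\sqrt N.\tag{5.3}$$

The case $\beta=0$ is (1.1).

*Step 3 (removing the tilt).* We follow Cramér's argument. Choose $\beta\in[2x/3,2x]$ with $k_*'(\beta)=x$. Put $\chi(y)=e^{-\beta(y-x)}\mathbf 1_{y>x}$, a function of total variation at most $2$. Then

$$\frac{\Pr(U>x)}{\Pr(U_*>x)}=e^{k(\beta)-k_*(\beta)}\,\frac{\mathrm E\chi(U^\beta)}{\mathrm E\chi(U_*^\beta)}.\tag{5.4}$$

By the last bound in (5.1), and (2.7) with $R=c_2\sqrt n$, the law of $U_*^\beta$ is within $C/\sqrt n$ of $N(x,k_*''(\beta))$. Thus

$$\mathrm E\chi(U_*^\beta)\ge\frac c{1+x}-\frac C{\sqrt n}\ge\frac c{2(1+x)}$$

if $\epsilon$ is small and $n_0$ is large. By (5.1) and (5.3), each factor in (5.4) is $1+O((1+x^3)/\sqrt N)$. ∎

## 6. The far tail

Here we compare the two distributions directly. Spreading the lattice mass over unit cells follows Carter [8] and Ouimet [16]. A quadratic change of variables of Cornish–Fisher type then removes the cubic term in (2.3).

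**Proposition 6.1 (Far tail).** *For every $C_1$ there are $C,N_0$ such that, if $N\ge N_0$, $\ m_*/2\le y\le C_1N^{2/3}$ and $\rho=y/\sqrt N$, then*

$$|\Pr(T>y)-Q(y)|\le C\rho^3N^{-1/2}Q(y).$$

*Proof.* We have $c\sqrt n\le\rho\le C_1N^{1/6}$, so $\ell\ge cN^{1/3}$. Put

$$R=C_2(\rho+\sqrt{\log N}),\qquad\mathcal B=\{w\in\mathcal H:\|w\|\le R\},\qquad\epsilon(w)=\frac{(\sqrt n+\|w\|)^3}{\sqrt N}.$$

Then $R/\ell\to0$ as $N\to\infty$. On $2\mathcal B$ we have $\epsilon\le C$, and therefore

$$\frac{n+\|w\|^4}{\ell^2}\le C\epsilon(w)^2\le C\epsilon(w),\qquad\sum_i\frac{1+|w_i|}{\lambda_i}\le C\epsilon(w).\tag{6.1}$$

*Step 1 (spreading and truncation).* Let $\widetilde W=W+\sum_{i<n}u_i(e_i-e_{i+1})$, with independent $u_i$ uniform on $[-\frac12,\frac12)$. Each coordinate moves by at most $1$.

Let $\phi$ be the density of $G$ on $\mathcal H$. By (2.3) and (6.1), the density of $\widetilde W$ on $2\mathcal B$ is

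$$\phi(w)\exp\Big\{\sum_i\frac{w_i^3}{6\lambda_i^2}+O(\epsilon(w))\Big\}.\tag{6.2}$$

For a unit vector $u\in\mathcal H$, the variable $\langle u,W\rangle$ has variance $1$ and is a sum of independent centered terms bounded by $C/\ell$. Bernstein's inequality on a $\frac12$-net gives $\Pr(\|\widetilde W\|>R/2)\le5^ne^{-cR^2}$. By (2.1), for large $C_2$,

$$\Pr(\|\widetilde W\|>R/2)+\Pr(\|G\|>R)\le N^{-1/2}Q(y).\tag{6.3}$$

*Step 2 (a quadratic map).* Define $\Gamma(w)=w+v(w)$ on $\mathcal H$ by

$$v_i(w)=\tfrac16\big(w_i^2/\lambda_i-p_i\|w\|^2\big).$$

Thus $6v$ is the orthogonal projection of $(w_i^2/\lambda_i)_i$ onto $\mathcal H$, and

$$\|v\|_1\le\tfrac13\|w\|^2,\qquad\|v\|\le\frac{C\|w\|^2}\ell,\qquad\langle w,v\rangle=\sum_i\frac{w_i^3}{6\lambda_i^2}.$$

The derivative of $v$ is the compression of $\frac13\mathrm{diag}(w_i/\lambda_i)$ to $\mathcal H$. On $\mathcal B$ its operator norm is at most $1/2$ for large $N$, and its trace norm is $O(\epsilon(w))$. Consequently $\Gamma$ is injective on $\mathcal B$, we have $\frac12\mathcal B\subset\Gamma(\mathcal B)\subset2\mathcal B$, and $\log\det\Gamma'=O(\epsilon(w))$.

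Substitute $\Gamma(w)$ in (6.2). The cubic sum changes by $O(\|w\|^4/\ell^2)$, and its main part cancels against $-\langle w,v\rangle$. So $\widetilde G=\Gamma^{-1}(\widetilde W)$, defined when $\widetilde W\in\Gamma(\mathcal B)$, has density $\phi(w)(1+O(\epsilon(w)))$ on $\mathcal B$. Moreover,

$$|T-F(\widetilde G+b)|\le K(n+\|\widetilde G\|^2).$$

Let $\mathcal S=\{w\in\mathcal B:|F(w+b)-y|\le K(n+\|w\|^2)\}$. With (6.3) we obtain

$$|\Pr(T>y)-Q(y)|\le N^{-1/2}Q(y)+C\,\mathrm E[\epsilon(G);\,T_*>y]+C\Pr(G\in\mathcal S).$$

By (2.1), the first two terms have the required size.

*Step 3 (the boundary layer).* Write $G+b=r\omega$ with $\|\omega\|=1$. Given $\omega$, the density of $r$ is proportional to $r^{n-2}\exp(-r^2/2+r\langle\omega,b\rangle)$. Its value at $r+u$ is at least $\exp\{-(r+\|b\|)u-u^2/2\}$ times its value at $r$. Its hazard rate is therefore at most $1+r+\|b\|$.

Put $r_0=y/F(\omega)$, so that $T_*>y$ means $r>r_0$. If $G\in\mathcal S$, then $r\le CR$ and $|r/r_0-1|\le C(n+r^2)/y\le1/2$. Hence

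$$r_0\le CR,\qquad|r-r_0|\le Cr_0(n+r_0^2)/y.$$

The integral of the hazard rate over this range of $r$ is at most

$$C(n+r_0^2)^2/y\le CR^4/y\le C.$$

It follows that

$$\Pr(G\in\mathcal S\mid\omega)\le\frac Cy(n+r_0^2)^2\Pr(r>r_0\mid\omega).$$

Average over $\omega$ and use (2.1):

$$\Pr(G\in\mathcal S)\le\frac Cy\,\mathrm E[(n+r^2)^2;\,T_*>y]\le\frac{C\rho^4}y\,Q(y)=\frac{C\rho^3}{\sqrt N}\,Q(y).\qquad∎$$

## 7. Synthesis of the two ranges

If $N$ is bounded, (1.1) is trivial and the denominator in (1.2) is bounded below by (2.1). So we assume that $N$ is large.

### 7.1 A bounded number of bins

Let $n<n_0$. For sums of i.i.d. centered vectors $Y$ in $\mathbb R^k$ with identity covariance, Bentkus [7] bounds the normal approximation error over convex sets by $Ck^{1/4}\mathrm E|Y|^3/\sqrt N$. The sets $\{w:F(w+b)\le y\}$ are convex, so

$$\sup_y|\Pr(T>y)-Q(y)|\le C/\sqrt N.\tag{7.1}$$

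For $j=1,2$, write

$$\mathrm ET^j-\mathrm ET_*^j=\int_0^\infty jy^{j-1}\big(\Pr(T>y)-Q(y)\big)\,dy.$$

Use (7.1) below $m_*/2$, Proposition 6.1 from there to $N^{2/3}$, and $\mathrm ET^8+\mathrm ET_*^8\le CN^4$ beyond. The integral is $O(N^{(j-1)/2})$. Thus (4.1) holds for $n<n_0$ as well.

### 7.2 Proof of Theorem 1.2

By Proposition 5.1, it remains to prove (1.2) when $n<n_0$ or $x>\epsilon\sqrt n$. In both cases $\sqrt n\le C(1+x)$.

Put $y=m+\sigma x$ and $y_*=m_*+\sigma_*x$. Then $y_*/\sqrt N\asymp1+x$, and by (4.1),

$$|y-y_*|\le C(1+x)^2\le m_*/2.$$

Proposition 6.1 gives $\Pr(T>y)/Q(y)=1+O((1+x^3)/\sqrt N)$. Integrating the last bound in (2.1) between $y$ and $y_*$ gives the same estimate for $Q(y)/Q(y_*)$. This proves (1.2).

It remains to prove (1.1) for $n<n_0$. Gaussian concentration gives $Q(y_*)\le e^{-cx^2}$ for $x\ge0$. So (1.2) implies (1.1) on $[0,N^{1/6}]$, and monotonicity extends it to larger $x$.

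For $x<-C$ both thresholds are negative, and both probabilities equal $1$. For $-C\le x\le0$ the thresholds differ by $O(1)$. There (1.1) follows from (7.1) and the density bound in Lemma 2.2. ∎

### 7.3 Proof of Theorem 1.1

Under the uniform null, $G$ has the law of $\ell(\xi_i-\bar\xi)_i$. Hence $T_*$ has the law of $\ell H_n$, and Theorem 1.2 gives the upper bounds.

Moving one observation changes $d$ by at most $4$, so $\mathrm{Var}\,d\le CN$ by the Efron–Stein inequality. As $d$ is integer valued, Chebyshev's inequality shows that it has an atom of mass at least $c/\sqrt N$. Its Kolmogorov distance from every continuous law is at least half that mass. ∎

## 8. Size, power and sharpness

### 8.1 Calibration of the comb test

**Corollary 8.1 (Size and power).** *Assume (A1)–(A3). Let $U_*$ be the standardization of $T_*$, and let $x_\alpha$ be its upper $\alpha$-quantile. For $e^{-cN^{1/3}}\le\alpha<1$,*

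$$\Pr(T>m+\sigma x_\alpha)=\alpha\Big(1+O\Big(\frac{\log^{3/2}(e/\alpha)}{\sqrt N}\Big)\Big).$$

*If $\sigma>0$, then uniformly in the critical value $y$,*

$$\Pr(T>y)=\Pr\big(U_*>(y-m)/\sigma\big)+O(N^{-1/2}).$$

*Proof.* If $x_\alpha\ge0$, Gaussian concentration gives $x_\alpha^2\le C\log(1/\alpha)$, and (1.2) applies. If $x_\alpha<0$, then $\alpha\ge\Pr(U_*>0)\ge c$, since $U_*$ has a bounded fourth moment, and (1.1) applies. The last assertion restates (1.1). ∎

With $\mathbf p=\mathbf r$, the first formula controls the size of the test. With $\mathbf p\ne\mathbf r$, the second gives its power. Under the uniform null, one table of quantiles indexed by $n$ serves every $N\ge n$.

### 8.2 The range of the tail estimate

The exponent $1/6$ in Theorem 1.2 cannot be increased while keeping a ratio that tends to $1$. Take $n=2$ and $\mathbf p=\mathbf r=(\frac13,\frac23)$, so that $d_{\mathbf r}=2|X_1-N/3|$. One trial has skewness $1/\sqrt2$.

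Apply Cramér's classical expansion to the two binomial tails, and use (4.1). At $x=N^{1/6}$ the ratio in (1.2) tends to

$$\cosh\frac{(1-2/\pi)^{3/2}}{6\sqrt2}>1.$$

### 8.3 The role of the exact moments

**Proposition 8.2 (Failure of the unadjusted limit).** *Under the uniform null, let $N/n\to\infty$. The Kolmogorov distance between $d$ and $\ell H_n$ tends to zero if and only if $n=o(N^{2/3})$.*

*Proof.* For bounded $n$, use (7.1). So let $n\to\infty$.

As in Part 2 of [3], $\mathrm E|X_2-X_1|=\mathrm E\gamma(J)$. Here $J\sim\mathrm{Bin}(N,2/n)$, and $\gamma(k)$ is the mean absolute position of a simple random walk after $k$ steps. By Stirling's formula,

$$\gamma(k)=\sqrt{\frac2\pi}\Big(\sqrt k-\frac{(-1)^k}{4\sqrt{k+1}}+O\big((k+1)^{-3/2}\big)\Big).$$

The numbers $(k+1)^{-1/2}$ are the moments of a probability measure on $[0,1]$. For $n\ge4$, the parity term therefore has expectation bounded in modulus by

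$$\sup_{0\le y\le1}|\mathrm E(-y)^J|\le e^{-2\ell^2}.$$

Expanding $\sqrt J$ about $\mathrm EJ$ gives, uniformly in $n\ge4$,

$$m_*-m=\frac{2(n-1)\ell}{\sqrt\pi}\Big(\frac{n-2}{16N}+O(\ell^{-4})\Big).$$

This is the leading correction from Part 1 of [3], with a uniform remainder. Hence $(m_*-m)/\sigma_*\asymp n^{3/2}/N$, while $\sigma/\sigma_*\to1$ by (4.1).

By (5.1), $U_n$ is asymptotically normal. By Theorem 1.1, so is $U$. The distance therefore tends to zero exactly when the standardized shift does. ∎

## Conclusion

For $2\le n\le N$, the mean and variance of $d$, together with the standardized law of $H_n$, determine the null distribution to the best Kolmogorov order available to a continuous law. They also give relative accuracy for tail probabilities as small as $\exp(-o(N^{1/3}))$. Without the moment adjustment, the approximation fails at $n\asymp N^{2/3}$.

The upper bounds extend to the statistics and local alternatives described by (A1)–(A3). We have not computed numerical constants. The sparse regime $n\gg N$, and bin probabilities of different orders of magnitude, are not covered.
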